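\documentclass[a4paper,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{rema}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}

\title{Spatial Affine Formations on 4-Rooted Graphs Are Bearing Localizable\\ for Almost All Stress Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bearing-based simultaneous localization and affine formation tracking (SLAFT) asks two things of a target formation: it must be the equilibrium of a stress, and it must be determined by its bearings. Generic rigidity theory does not relate the two on sparse graphs, where no equilibrium is generic. We prove that in dimension $d\ge3$ the equilibrium is bearing localizable for almost all weights, provided that no four leaders are coplanar and the graph is 4-rooted, that is, every follower has four disjoint paths to the leaders. Four cannot be lowered to three, ``almost all'' cannot be replaced by ``all'', and the statement fails in the plane. On the same graphs, the unlocalizable configurations have codimension at least two. We apply these results to fixed-wing vehicles in three dimensions, with four leaders or almost any placement of more, and with almost any stabilizing weights. Along every smooth, uniformly nondegenerate affine maneuver, the SLAFT scheme then converges exponentially from almost every initial state, without collisions or loss of localizability. No excitation hypothesis is needed.
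\end{abstract}

\section{Introduction}

Teams of unmanned aerial vehicles (UAVs) often fly where satellite positioning is unavailable and cameras are the main sensors. A camera reports the direction of a neighbor but not its range. Bearing rigidity theory decides when such directions determine a formation \cite{ZZ1}, and when they determine the followers' positions from those of a few leaders \cite{ZZ2}. For generic configurations the answer depends only on the graph and is given by Whiteley's count for parallel drawings \cite{Wh}.

Constant bearings allow a formation only to translate and scale. Affine formation control \cite{Lin,Zhao} also allows it to rotate and shear. It places weights on the edges, called a stress, so that the target is the unique equilibrium of the followers for the given leader positions. With positive weights, these equilibria are the spring embeddings of Tutte \cite{Tu}. Linial, Lov\'asz and Wigderson \cite{LLW} determined which vertices of such an embedding are affinely independent for generic weights. Alfakih \cite{Al} showed that $(d+1)$-connected graphs carry suitable stresses in general position.

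Li, Sun, Chen, Wang and Shen \cite{Li} joined the two theories in a simultaneous localization and affine formation tracking (SLAFT) scheme for fixed-wing UAVs. Besides the stress, their analysis assumes that neighbors never collide. It also assumes either that the bearings along the actual trajectory are persistently exciting, or that the target is bearing localizable. Related schemes place the excitation hypothesis on the desired formation \cite{TL}. Recent controllers maintain bearing rigidity with barrier functions \cite{SJ}, or acquire it on a class of planar graphs whose singular configurations can be listed \cite{SLF}. They start from a rigid initial formation or a rigid target.

It is natural to ask whether the stress already supplies the bearing hypotheses. The difficulty is that equilibria are special. They depend on one parameter per edge, so on a spatial graph with about two edges per follower they form a subset of large codimension. Special positions are exactly where rigidity fails \cite{WW}, and a stress itself creates linear dependencies among the bearing constraints. The generic count therefore gives no guarantee, and we know of no earlier result that does. The contributions of this paper are as follows. They assume $d\ge3$ and that no four leaders are coplanar.
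\begin{itemize}
\item[i)] If every follower has four disjoint paths to the leaders, the equilibrium is bearing localizable for almost all weights. With three disjoint paths, and again for almost all weights, a follower can be ambiguous only if it lies on a cycle that three vertices separate from the leaders (Theorem~\ref{th:target}).
\item[ii)] If a graph has one collision-free, bearing localizable equilibrium, its unlocalizable configurations have codimension at least two (Theorem~\ref{th:codim}).
\item[iii)] In three dimensions, suppose that every follower has four disjoint paths to the leaders, and that there are four leaders or almost any placement of more. For almost all stabilizing weights and initial states, the excitation, localizability and collision hypotheses of \cite{Li} then hold automatically along any smooth, uniformly nondegenerate maneuver (Theorem~\ref{th:loop}).
\end{itemize}

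Section~\ref{sec:problem} sets up the problems, and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives examples showing their limits. Section~\ref{sec:conc} concludes, and the appendices contain the proofs.

\section{PROBLEM DESCRIPTION}\label{sec:problem}

\subsection{Preliminaries}

Let $\G=(\V,\E)$ be a simple undirected graph on $n$ vertices, with $n_l$ leaders $\V_l$ and $n_f$ followers $\V_f$. Every follower is joined to some leader by a path. Edges between two leaders enter neither the estimator nor the controller, so we leave them out of $\E$.

For a set $S$ of followers, $\partial S$ is the set of its neighbors outside $S$. The graph is \emph{$k$-rooted} if $|\partial S|\ge k$ for every nonempty $S\subseteq\V_f$. By Menger's theorem, this means that every follower has $k$ paths to the leaders that are disjoint except at their start. A vertex set $T$ \emph{separates} a vertex set $U$ if every path from $U$ to $\V_l$ meets $T$. Here $T$ may meet $U$ and $\V_l$. A cycle is \emph{flat} if some set of at most three vertices separates it. In particular, every triangle is flat.

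A configuration $p\in\R^{dn}$ is \emph{collision-free} if its points are distinct. Its bearings are then $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$, and we put $\pi_{ij}=I_d-g_{ij}g_{ij}^T$. The bearing Laplacian has quadratic form $\sum_{ij\in\E}\|\pi_{ij}(q_i-q_j)\|^2$. Its follower block is $L_{Bff}(p)$.

\begin{defi}
A \emph{flex} of $p$ is a vector $q\in\R^{dn}$ that vanishes on the leaders and satisfies
\[
(q_i-q_j)\wedge(p_i-p_j)=0\qquad\text{for all } ij\in\E .
\]
A collision-free configuration is \emph{bearing localizable} if it has no nonzero flex.
\end{defi}

Equivalently, $L_{Bff}(p)$ is nonsingular, so that the bearings and the leaders determine all the followers \cite{ZZ2}. Likewise, a single follower is determined if every flex vanishes there. These properties are invariant under invertible affine maps.

\subsection{Affine Formation Control}

\begin{assu}\label{as:leaders}
The dimension is $d\ge3$. The nominal leader positions $r_l$ affinely span $\R^d$, and no four of them are coplanar.
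\end{assu}

Give the edges real weights $\varpi_{ij}=\varpi_{ji}$. Let $\Omega_{ff}$ and $\Omega_{fl}$ be the follower rows of the weighted Laplacian. If $\Omega_{ff}$ is nonsingular, there is a unique \emph{equilibrium} $r$ with leader positions $r_l$:
\begin{equation}\label{eq:equil}
\sum_{j:\,ij\in\E}\varpi_{ij}(r_j-r_i)=0\qquad\text{for all } i\in\V_f .
\end{equation}
The weights are \emph{stabilizing} if $\Omega_{ff}$ is positive definite. They form an open cone that contains all positive weights. The target formation is $p_i^*(t)=A(t)r_i+b(t)$.

A property holds for \emph{generic} weights if it holds outside the zero set of a nonzero polynomial, which may depend on $\G$ and $r_l$. In particular, it holds for almost all stabilizing weights.

\begin{rema}
The standing assumption of \cite{Zhao,Li} is a positive semidefinite stress matrix of rank $n-d-1$, with leaders that affinely span. Its follower rows are stabilizing. Conversely, stabilizing weights extend to such a matrix when the unused leader--leader entries are free. Take $\Omega_{ll}=\Omega_{fl}^T\Omega_{ff}^{-1}\Omega_{fl}+Q$, where $Q\succeq0$ has as its kernel the affine functions on the leaders.
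\end{rema}

\subsection{Problem Formulation}

\begin{prob}[Localizability of the target]
Decide whether the equilibrium \eqref{eq:equil} is bearing localizable on the graph that carries the weights.
\end{prob}

\begin{prob}[Localizability during tracking]
Decide whether the formation stays collision-free and bearing localizable on its way to the target.
\end{prob}

\section{Main Results}\label{sec:main}

\subsection{Localizability of the target}

\begin{theo}\label{th:target}
Under Assumption~\ref{as:leaders}, the following hold for generic weights.
\begin{itemize}
\item[(i)] If $\G$ is 3-rooted, the equilibrium is collision-free, and every flex vanishes at each follower that lies on no flat cycle.
\item[(ii)] If $\G$ is 4-rooted, the equilibrium is bearing localizable. It remains so when bearings are measured only on a 4-rooted spanning subgraph.
\end{itemize}
\end{theo}

\begin{proof}
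See Appendix~\ref{app:target}.
\end{proof}

Three paths are necessary for localizability. For stabilizing weights, a follower set $S$ lies in the affine hull of $\partial S$, because the principal block of $\Omega_{ff}$ on $S$ is nonsingular. If $|\partial S|\le2$, the followers in $S$ therefore collide or can slide along a line. If $|\partial S|=3$, four agents are coplanar. This gives a statement with no hypothesis on the graph.

\begin{coro}
Under Assumption~\ref{as:leaders}, suppose that some stabilizing weights have an equilibrium with no four agents coplanar. Then $\G$ is 4-rooted. Hence an arbitrarily small change of the weights, with the resulting small change of $r$, makes the formation bearing localizable on the same graph.
\end{coro}

\begin{rema}
Theorem~\ref{th:target} also has an electrical reading. Regard positive weights as conductances and, for $d=3$, the coordinates of $r_l$ as three patterns of boundary voltages. The three currents in an edge form a vector parallel to its bearing. Thus these three experiments determine all conductances of a generic 4-rooted network from its edge currents.
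\end{rema}

\subsection{Localizability away from the target}

Let $N\subset\R^{dn}$ be the set of configurations that have a collision or are not bearing localizable. It is semialgebraic. For a general localizable graph it can contain a hypersurface, which some trajectories must cross. A stress excludes this.

\begin{theo}\label{th:codim}
Under Assumption~\ref{as:leaders}, suppose that some weights with $\Omega_{ff}$ nonsingular have a collision-free, bearing localizable equilibrium. This holds in particular if $\G$ is 4-rooted. Then $N$ has codimension at least two. The slice of $N$ with fixed leaders also has codimension at least two for almost every leader placement, and for every affinely independent placement if $n_l=d+1$.
\end{theo}

\begin{proof}
See Appendix~\ref{app:codim}.
\end{proof}

\subsection{The SLAFT control scheme}

Let $d=3$. As in \cite{Li}, a fixed-wing follower with speed $v_i>0$ and unit heading $h_i$ obeys
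\[
\dot p_i=v_ih_i,\qquad \dot h_i=\omega_i\times h_i,\qquad \dot v_i=\tau_i .
\]
The inputs $\tau_i=h_i^Tu_i$ and $\omega_i=h_i\times u_i/v_i$ give $\ddot p_i=u_i$. The leaders follow their targets, and their estimates are $\hat p_j=p_j$.

We let bearings be measured on a spanning subgraph $\G(t)$ of $\G$, with edge set $\E(t)$. The scheme of \cite{Li}, with its feedforward term written as the target acceleration, is
\begin{equation}\label{eq:law}
\begin{aligned}
\dot{\hat p}_i&=\dot p_i-k_\delta\sum_{j:\,ij\in\E(t)}\pi_{ij}(\hat p_i-\hat p_j),\\
u_i&=\ddot p_i^*-\sum_{j:\,ij\in\E}\varpi_{ij}\big[k_p(\hat p_i-\hat p_j)+k_v(\dot p_i-\dot p_j)\big],
\end{aligned}
\end{equation}
with positive gains. Put $\delta=\hat p_f-p_f$, $\tilde p=p_f-p_f^*$ and $\bar\Omega=\Omega_{ff}\otimes I_3$. Write $L(t)$ for $L_{Bff}(p(t))$ on $\G(t)$. Then
\begin{equation}\label{eq:error}
\dot\delta=-k_\delta L(t)\delta,\qquad
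\ddot{\tilde p}=-k_p\bar\Omega(\tilde p+\delta)-k_v\bar\Omega\dot{\tilde p}.
\end{equation}

\begin{assu}\label{as:maneuver}
The functions $A(t)$ and $b(t)$ are smooth, and $A(t)$ and $A(t)^{-1}$ are bounded. The graph $\G(t)$ is prescribed, is always 4-rooted, and switches finitely often in bounded intervals.
\end{assu}

\begin{theo}\label{th:loop}
Let $d=3$ and let $\G$ be 4-rooted. Suppose that $n_l=4$, or that $r_l$ lies outside a null set depending only on $\G$. Let the weights be stabilizing and generic. Under Assumptions~\ref{as:leaders}--\ref{as:maneuver}, the following hold for almost every initial state $(\delta,\tilde p,\dot{\tilde p})$.
\begin{itemize}
\item[(i)] The solution exists for all $t\ge0$, no two UAVs collide, and no follower's speed vanishes.
\item[(ii)] $\inf_{t\ge0}\lambda_{\min}(L(t))>0$.
\item[(iii)] The errors $\delta$, $\tilde p$ and $\dot{\tilde p}$ converge to zero exponentially.
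\end{itemize}
\end{theo}

\begin{proof}
See Appendix~\ref{app:loop}.
\end{proof}

\begin{rema}
Conclusion (ii) is stronger than the excitation condition assumed in \cite{Li}. The margin in (ii) and the constants in (iii) depend on the initial state. As in \cite{Li}, the scheme uses communication, a common orientation and feedforward, and it does not enforce airspeed limits.
\end{rema}

\section{EXAMPLES}\label{sec:ex}

Three examples show the limits of Theorem~\ref{th:target}(ii).

\emph{Three paths are not enough.} Join three followers in a triangle, and attach each to a different leader. The graph is 3-rooted, and the equilibrium lies in the plane of these leaders. A flex within that plane has six unknowns and six equations. By \eqref{eq:equil}, the equations satisfy the relation
\[
\sum_{ij\in\E}\varpi_{ij}(q_i-q_j)\wedge(r_i-r_j)=0 .
\]
So there is a nonzero flex for all stabilizing weights. A generic spatial configuration of this graph is localizable, since the triangle can only be dilated or translated and its three legs are skew. Here the stress itself destroys localizability.

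\emph{Exceptional weights exist.} In $\R^3$, join four followers in a complete graph, and attach each to one of four leaders with centroid at the origin. The graph is 4-rooted. With unit weights, each follower sits at one fifth of its leader's position vector. Scaling the followers about the origin is then a flex.

\emph{The plane is different.} Lov\'asz and Yemini \cite{LY} built 5-connected graphs out of copies of $K_5$ that are not generically rigid in the plane. Planar infinitesimal rigidity is equivalent to bearing rigidity \cite{Wh,ZZ1}. Take one copy of $K_5$ as the leaders. The graph is then 5-rooted and all positive weights are stabilizing, but no planar configuration is localizable. In $\R^3$, Theorem~\ref{th:target} applies to the same graph.

\section{CONCLUSIONS}\label{sec:conc}

In dimension three and higher, a 4-rooted graph needs no extra edges to make its affine formation bearing localizable, provided that the weights are generic and no four leaders are coplanar. Under the hypotheses of Theorem~\ref{th:loop}, almost every SLAFT trajectory also stays localizable. We have not decided which followers on flat cycles are determined when the graph is only 3-rooted. Quantitative lower bounds on the localizability margin, and the effect of airspeed limits, also remain open.

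\appendix

\section{The proof of Theorem~\ref{th:target}}\label{app:target}

\subsection{Preparations}

The conclusions concern ranks of matrices whose entries are rational in the weights. It therefore suffices to treat generic \emph{positive} weights. It also suffices to treat $d=3$. Indeed, choose finitely many linear maps $\R^d\to\R^3$ with trivial common kernel, each leaving no four leaders coplanar. They send equilibria to equilibria and flexes to flexes.

A \emph{network} is a graph as in Section~\ref{sec:problem} with at least four leaders placed in $\R^3$, no four coplanar. Isolated leaders are allowed. We write $p$ for the equilibrium and identify vertices with their positions. A network is \emph{localizable} if $p$ has no nonzero flex for generic weights. Otherwise $p$ has a nonzero flex for all positive weights.

For a vertex set $T$, let $R(T)$ be the set of vertices outside $T$ that $T$ separates. These are followers, and $\partial R(T)\subseteq T$. The first lemma is essentially from \cite{LLW}.

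\begin{lemm}\label{le:llw}
The set $R(T)$ lies in the affine hull of $T$. For generic weights:
\begin{itemize}
\item[(a)] A vertex set is collinear (coplanar) if and only if at most two (three) vertices separate it.
\item[(b)] If a follower set and its neighbors are collinear (coplanar), then it is contained in a follower set with at most two (three) neighbors.
\item[(c)] A 3-rooted network has no three collinear vertices, and a 4-rooted network has no four coplanar vertices.
\end{itemize}
\end{lemm}

\begin{proof}
An affine function that vanishes on $T$ is harmonic on $R(T)$, so it vanishes there. Now let $j\le3$, and suppose that no set of at most $j$ vertices separates $U$. Menger's theorem gives $j+1$ disjoint paths from $U$ to the leaders. Let the weights on these paths tend to infinity. The equilibrium minimizes $\sum\varpi_{uv}\|p_u-p_v\|^2$, and the minimum stays bounded, since each path could be placed at its leader. So $j+1$ vertices of $U$ tend to distinct leaders and become affinely independent. This proves (a).

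For (b), take $T$ separating the follower set and its neighbors, and add $R(T)$ to the follower set. For (c), one of the vertices in question would lie in some $R(T)$ with too few neighbors.
\end{proof}

Thus the flat cycles are the cycles that are coplanar for generic weights. Also, a network is 3-rooted if no follower is collinear with all its neighbors.

For an edge set $X$, let $F_u^X=\sum_{uv\in X}\varpi_{uv}(p_v-p_u)$ be its force on the vertex $u$. This vanishes at a follower whose edges all lie in $X$. Every flex $q$ satisfies
\begin{equation}\label{eq:moment}
\sum_u\det\big(F_u^X,\;q_u,\;\xi-p_u\big)=0\qquad\text{for all }\xi\in\R^3 .
\end{equation}
Indeed, the two contributions of an edge $uv$ cancel, because $q_u-q_v$ is parallel to $p_u-p_v$. The part of \eqref{eq:moment} that is linear in $\xi$ says that $\sum_uF_u^X\times q_u=0$.

We use two classical operations on resistor networks. To \emph{suppress} a follower of degree two is to replace its edges by one edge with the series weight, omitted if it joins two leaders. The second operation is \emph{star replacement}.

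Let the weights be generic, and let $\Pi$ be a plane containing a noncollinear cycle. By Lemma~\ref{le:llw}, the vertices in $\Pi$ form a set $S\cup T$ with $|T|=3$ and $S=R(T)$. Let $X$ consist of all edges inside $S\cup T$. Eliminating $S$ from the Laplacian of $X$ leaves a triangle on $T$, whose weights we call \emph{effective}.

Suppose that the effective weights can approach every positive triple. They are then generic and positive. Replace $S$ and $X$ by a new follower $o$ joined to $T$, with the weights given by the triangle--star transformation. The new network has generic weights. The remaining positions and the forces $F_a=F_a^X$, $a\in T$, are unchanged. The point $p_o$ is interior to the triangle $T$, and $F_a$ is a positive multiple of $p_o-p_a$.

\begin{lemm}\label{le:star}
After a star replacement:
\begin{itemize}
\item[(a)] Neither $o$ nor any follower in $T$ is collinear with all its neighbors.
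\item[(b)] No coplanar cycle passes through $o$.
\item[(c)] If vectors $q_a$, $a\in T$, satisfy $\sum_aF_a\times q_a=0$, there is a vector $q_o$ such that $q_a-q_o$ is parallel to $p_a-p_o$ for all $a\in T$.
\end{itemize}
\end{lemm}

\begin{proof}
A follower $a\in T$ has a neighbor outside $\Pi$. Otherwise $T\setminus\{a\}$ would separate $S\cup T$, which is not collinear. This gives (a). A coplanar cycle through $o$ would lie in $\Pi$, where only the star remains. This gives (b).

For (c), the three forces span a plane and sum to zero. So the map $(q_a)\mapsto\sum_aF_a\times q_a$ sends $\R^9$ onto $\R^3$. Its kernel has dimension six, and contains the six-dimensional space of triples $(q_o+\mu_aF_a)_{a\in T}$. The two spaces coincide.
\end{proof}

\subsection{Networks without flat cycles}

The next proposition is the core of the proof. Its induction deletes an edge and suppresses the endpoints, as in the construction of 3-connected graphs by Barnette and Gr\"unbaum \cite{BG}. The deletion may flatten a large part of the network and give it many flexes. Identity \eqref{eq:moment} controls the effect of that part on the rest.

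\begin{prop}\label{pr:core}
Every 3-rooted network without flat cycles is localizable.
\end{prop}

\begin{proof}
Let $\G$ be a counterexample with the fewest edges. It has no triangles. Moreover:
\begin{equation}\label{eq:single}
\text{a connected follower set with at most three neighbors is one vertex of degree three.}
\end{equation}
Indeed, the edges meeting such a set contain no cycle, so they form a tree whose leaves are neighbors of the set. Two vertices of degree at least three would force four leaves.

Fix an edge $e=xy$ such that $y$ is a follower, and such that $x$ is either a leader, or a follower with exactly one leader neighbor $\ell$, where $\ell$ has degree one. Give $H=\G-e$ generic weights. Positions in Steps 1 and 2 are those of $H$.

\medskip\noindent\emph{Step 1: a smaller network.}
Call an endpoint of $e$ \emph{thin} if it is a follower of degree three in $\G$. By \eqref{eq:single}, a follower set with at most two neighbors in $H$ consists of thin vertices. By Lemma~\ref{le:llw}(b), no other follower is collinear with all its neighbors in $H$.

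Suppose that $C$ is a coplanar cycle of $H$. It is not collinear, since two vertices separating it in $H$, together with $y$, would separate it in $\G$. Let $\Pi$ be its plane, with $S,T,X$ as above. We claim that
\begin{equation}\label{eq:side}
y\in S\quad\text{and}\quad x\notin S\cup T .
\end{equation}
Since $T$ does not separate $C$ in $\G$, the edge $e$ joins $S$ to a vertex outside $S\cup T$. If $x\in S$, then $\ell\in T$, and $(T\setminus\{\ell\})\cup\{x\}$ separates $C$ in $\G$. This is impossible, which proves \eqref{eq:side}.

In $\G$, the cycle $C$ has four disjoint paths to the leaders, and $T\cup\{y\}$ separates it. So $X$ contains four disjoint paths from $C$ to $T\cup\{y\}$, some possibly trivial. Let their weights tend to infinity, and let the other weights in $X\setminus C$ tend to zero. In the limit, $X$ acts as a cycle through $y$ and the three vertices of $T$. Let $a,c\in T$ be the two that are next to $y$ on this cycle. Choosing the weights of the four arcs shows:
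\begin{itemize}
\item[($*$)] The effective weights can approach any positive triple, while $p_y$ approaches any prescribed interior point of the segment $p_ap_c$.
\end{itemize}
In particular, star replacement applies. We now define a network $\G'$.
\begin{itemize}
\item[] \emph{Case 1: $H$ has no coplanar cycle and $y$ is not thin.} Put $S=\emptyset$.
\item[] \emph{Case 2: $H$ has no coplanar cycle and $y$ is thin.} Put $S=\{y\}$. Let $T$ be its two neighbors and $X$ its two edges in $H$. Suppress $y$.
\item[] \emph{Case 3: $H$ has a coplanar cycle $C$.} Make the star replacement in its plane $\Pi$.
\end{itemize}
In every case, if $x$ is thin, with neighbors $\ell$ and $v$ in $H$, suppress it as well. No parallel edges arise, because $\G$ has no triangles. The network $\G'$ has generic weights and fewer edges than $\G$. By Lemma~\ref{le:star}(a), none of its followers is collinear with all its neighbors. So it is 3-rooted.

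We show that $\G'$ has no coplanar cycle. Only Case 3 needs an argument. By Lemma~\ref{le:star}(b), such a cycle $C'$ is a cycle of $H$ that avoids $y$ and lies in a plane $\Pi'\ne\Pi$. Let $S',T'$ be the sets belonging to $\Pi'$. By \eqref{eq:side}, $y\in S\cap S'$, so $y$ and its neighbors lie on the line $\Pi\cap\Pi'$. Hence $y$ is thin. Its two neighbors $u,w$ are not adjacent. The line contains no further vertex, because all but two of its vertices are thin and $x\notin\Pi$.

If neither $u$ nor $w$ lies in $S'$, then $T'$ separates $C'$ in $\G$, which is impossible. So let $u\in S'$. All neighbors of $u$ lie in $\Pi'$, so its only neighbor in $\Pi$ is $y$. Thus $u\in T$, and $C$ avoids both $u$ and $y$. But then $(T\setminus\{u\})\cup\{w\}$ separates $C$ in $\G$, which is also impossible. By minimality, $\G'$ is localizable.

\medskip\noindent\emph{Step 2: a nonzero moment.}
Suppose that $x$ is thin, and put
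\[
D(\xi)=\det(p_y-p_x,\;p_x-p_\ell,\;\xi-p_x).
\]
We claim that in Cases 2 and 3 there is a point $\xi_0$ with $D(\xi_0)\ne0$, such that $\xi_0-p_a$ is parallel to $F_a^X$ for all $a\in T$.

In Case 2, let $\xi_0$ be either vertex of $T$. If $D(\xi_0)=0$, then $x$, $y$ and all their neighbors are coplanar. By Lemma~\ref{le:llw}(b), some follower set containing $x$ and $y$ has at most three neighbors in $H$. It has the same neighbors in $\G$, contrary to \eqref{eq:single}.

In Case 3, let $\xi_0=p_o$. By \eqref{eq:side}, $v\notin S$. So $\ell,v,o$ are distinct vertices of $\G'$, and they span a plane that contains $x$. Suppose that $D(p_o)$ vanishes identically in the weights. By ($*$), this plane then contains a whole side of the triangle $T$. Since it also contains $p_o$, it equals $\Pi$. This contradicts $x\notin\Pi$. Hence $D(p_o)\ne0$ for generic weights.

\medskip\noindent\emph{Step 3: restoring the edge.}
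Give $e$ the weight $\varepsilon>0$. As $\varepsilon\to0$, the equilibrium of $\G$ tends to that of $H$. We claim:
\begin{equation}\label{eq:support}
\text{for small $\varepsilon$, every flex of $\G$ vanishes outside $S$.}
\end{equation}
Let $V'$ be the set of vertices of $\G$ that remain in $\G'$, and let $q$ be a flex. If $x$ is thin, write $q_x=\theta(p_x-p_\ell)$ and put $\eta=\varepsilon\theta$. Otherwise put $\eta=0$. It suffices to show that $(q|_{V'},\eta)=0$.

Suppose that this fails along a sequence $\varepsilon\to0$. Normalize $(q|_{V'},\eta)$ to have norm one, and pass to a subsequence with limit $(q^0,\eta^0)\ne0$. No bound on $q|_S$ is needed. In Cases 2 and 3, apply \eqref{eq:moment} to $X\cup\{e\}$. The forces vanish on $S$, so in the limit
\begin{equation}\label{eq:limit}
\sum_{a\in T}\det\big(F_a^X,\;q_a^0,\;\xi-p_a\big)+\eta^0D(\xi)=0\qquad\text{for all }\xi .
\end{equation}
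The last term is absent if $x$ is not thin, because then $x\in V'$ and $\varepsilon q_x\to0$.

We show that $\eta^0=0$ when $x$ is thin. In Cases 2 and 3, put $\xi=\xi_0$ in \eqref{eq:limit}. In Case 1, the vertices $\ell,v,y$ of $\G'$ are not collinear. The constraint of $e$ therefore gives $|\theta|=O(\|q_y\|)$, so $\eta\to0$.

Next, $q^0$ gives a flex of $\G'$. The constraints of the unchanged edges pass to the limit. If $x$ is thin, its equilibrium equation gives
\[
\varpi_{xv}(p_v-p_x)\times q_v=\varpi_{xv}(p_v-p_x)\times q_x=-\eta\,(p_y-p_x)\times(p_x-p_\ell).
\]
The right side tends to zero, which yields the constraint of the new edge $\ell v$. Finally, \eqref{eq:limit} gives $\sum_{a\in T}F_a^X\times q_a^0=0$. In Case 2 this is the constraint of the edge replacing $y$. In Case 3 it lets us extend $q^0$ to $o$, by Lemma~\ref{le:star}(c). Since $\G'$ is localizable, $q^0=0$. This contradiction proves \eqref{eq:support}.

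The weights on $H$ and the small number $\varepsilon$ can be chosen so that together they are also generic for $\G$.

\medskip\noindent\emph{Step 4: conclusion.}
We first record a consequence of minimality. Let $U$ be a follower set whose neighbors are among four noncoplanar vertices outside $U$, and suppose that some edge does not meet $U$. Then, for generic weights, no nonzero flex is supported in $U$. Indeed, the edges meeting $U$, with these four vertices as leaders, form a smaller 3-rooted network without flat cycles. The leader positions of that network depend on the weights, but an affine map sends them to a fixed tetrahedron.

Take for $e$ any edge at a leader $x$. By \eqref{eq:support}, a nonzero flex is supported in $S$. This excludes Case 1. It also excludes Case 2, because by Lemma~\ref{le:llw}(c) a flex that vanishes at two neighbors of a follower vanishes at that follower. So we are in Case 3.

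In $\G$, the four vertices $T\cup\{x\}$ are not coplanar, since their affine hull contains $C$. By the consequence of minimality, every edge meets $S$. Every follower in $T$ has an edge leaving $\Pi$, so $S=\V_f$. As $x\notin T$, the edge $e$ is the only edge at $x$. Since $e$ was arbitrary, exactly four leaders have edges, and each has degree one.

Let $\ell$ be one of them, and now let $x$ be its neighbor. By Lemma~\ref{le:llw}(a), $x$ and the other three leaders are not coplanar. Taking $U=\V_f\setminus\{x\}$ shows that every nonzero flex has $q_x\ne0$. So $x$ has no second leader neighbor, and we may take $e=xy$ for a follower neighbor $y$. But $x\notin S$ in all three cases, so \eqref{eq:support} gives $q_x=0$. This contradiction proves the proposition.
\end{proof}

\subsection{Completion of the proof}

\noindent\emph{\textbf{Proof of Theorem~\ref{th:target}(i).}}
The equilibrium is collision-free by Lemma~\ref{le:llw}(c). We use induction on the number of flat cycles, starting from Proposition~\ref{pr:core}. Take the plane of a flat cycle, with its sets $S,T,X$. If $S$ is empty, $X$ is a triangle. Otherwise $X$ contains three paths from a vertex of $S$ to $T$, disjoint except at their start. In both cases the effective weights can approach any positive triple.

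Make the star replacement. By Lemma~\ref{le:star}, the new network is 3-rooted, and its flat cycles are a proper subset of the old ones. By \eqref{eq:moment} and Lemma~\ref{le:star}(c), every flex agrees outside $S$ with a flex of the new network.

It remains to check that each $u\in S$ lies on a cycle of $X$. If it does not, its neighbors lie in different components of $X-u$. By 3-rootedness, every component meets $T$. So there are three components, each with one vertex of $T$. A further vertex in any of them would belong to a follower set with at most two neighbors. Thus $X$ is a star, although it contains a cycle. \hfill$\square$

\medskip\noindent\emph{\textbf{Proof of Theorem~\ref{th:target}(ii).}}
By Lemma~\ref{le:llw}(c), no four vertices are coplanar. Choose a maximal family of edge-disjoint triangles, and replace each by a star with a new \emph{center}. The resulting network $Y$ has generic weights.

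No cycle of $Y$ is coplanar. Every cycle contains at least three original vertices, and the claim is clear if it contains four. Suppose that it contains exactly three, $u,v,w$. By maximality it passes through a center, say between $u$ and $v$. The triangle of that center is $uvz$ with $z\ne w$, since otherwise the cycle would visit the center again. So the center lies off the plane of $u,v,w$.

Consider a follower set of $Y$ with at most two neighbors. It is collinear with its neighbors, so it contains no center. A vertex in it has no original edge, since such an edge is parallel neither to another original edge at that vertex nor to an edge leading to a center. So each of its vertices is adjacent to exactly two centers and to nothing else. Suppress all followers of this kind. No parallel edges arise, because two chosen triangles share at most one vertex. The result is 3-rooted and has no flat cycle, so it is localizable by Proposition~\ref{pr:core}.

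Let $q$ be a flex of $\G$. On each chosen triangle it agrees with a map $z\mapsto\lambda z+c$, because triangles with parallel sides differ by a dilation or a translation. Evaluating this map at the center extends $q$ to a flex of $Y$. Hence the extension vanishes at every center and every unsuppressed vertex.

If $q$ vanishes at one vertex of a chosen triangle, the map of that triangle has two distinct zeros. So $q$ vanishes on the whole triangle. Every edge at a suppressed vertex lies in a chosen triangle. Following paths from the leaders, we obtain $q=0$.

Finally, let $\G_0$ be a 4-rooted spanning subgraph. Give it generic weights, and give the other edges weight zero. Some minor of size $3n_f$ of the flex equations of $\G_0$ is then nonzero at the equilibrium. This minor is a rational function of all the weights of $\G$, so it is nonzero for generic weights. There are finitely many choices of $\G_0$. \hfill$\square$

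\section{The proof of Theorem~\ref{th:codim}}\label{app:codim}

We group the edges by their motion under a flex, and then differentiate a rank condition. Both ideas are standard in rigidity theory \cite{Wh,Co}. Related dimension counts for planar frameworks appear in \cite{HMPS}.

Suppose that $N$ has codimension at most one. Collisions have codimension $d$, so $N$ contains a smooth semialgebraic hypersurface $Z$ of collision-free configurations. At $p\in Z$, take a nonzero flex. On each edge it agrees with a unique map $z\mapsto\lambda z+c$. Group the edges by this map, and call the vertex set of a class a \emph{body}. The class of the zero map may be empty. Add all the leaders to its body, and call that body $B_0$.

There are finitely many possible groupings, so after shrinking $Z$ the same one occurs at every $p\in Z$. There are $m\ge2$ bodies. Two bodies with a common vertex have different values $\lambda_B$, since their maps differ and agree at that vertex.

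Let $\Gamma$ be the bipartite graph joining each body to its vertices. It is connected, with cycle rank $s=\sum_B|B|-n-m+1$. A \emph{flow} assigns vectors $w_{Bv}\in\R^d$ to the edges of $\Gamma$, with sum zero at every node. Flows form a space of dimension $ds$. Each body defines a linear functional on this space,
\[
a_B(p):\ w\mapsto\sum_{v\in B}w_{Bv}^Tp_v .
\]
By the duality of cycles and cuts, $\sum_B\mu_Ba_B(p)=0$ holds exactly when there are vectors $c_B,q_v$ with $q_v=\mu_Bp_v+c_B$ on every edge of $\Gamma$. Constant $\mu$ is always such a relation, and on $Z$ so is $\lambda$. Call a flow \emph{balanced} if every $a_B(p)$ annihilates it. The same definitions apply to subgraphs of $\Gamma$.

\medskip\noindent\emph{Step 1: $ds\ge m$.}
Let $r$ be the localizable equilibrium. Any relation at $r$ gives a flex after the map of $B_0$ is subtracted, so it is constant. The balanced flows at $r$ therefore have dimension $ds-m+1$. Suppose that this is zero, so that $s\ge1$.

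For $B\ne B_0$, let $F_v^B$ be the force that the edges of its class exert on $v$. For $v\in B_0$, put $F_v^{B_0}=-\sum_{B\ne B_0}F_v^B$. By \eqref{eq:equil}, the forces sum to zero at every vertex. On each $B\ne B_0$ they have zero sum and zero torque $\sum_vF_v^B\wedge r_v$. By summation the same holds on $B_0$. Hence $JF$ is a balanced flow for every skew-symmetric matrix $J$, and so $F=0$.

Thus, for $B\ne B_0$, the Laplacian of its class annihilates the constants and the coordinates of $r$ on $B$. Its rank is at most $|B|-2$. The class of $B_0$ contributes rank at most $|B_0|-n_l$ to $\Omega_{ff}$. Therefore
\[
\operatorname{rank}\Omega_{ff}\le\sum_B(|B|-2)+2-n_l=n_f+s+1-m=n_f-(d-1)s<n_f ,
\]
which is a contradiction.

\medskip\noindent\emph{Step 2: the hypersurface cannot exist.}
Shrink $Z$ so that the rank of the functionals is constant on $Z$ for every subgraph of $\Gamma$. On $Z$, the balanced flows have dimension at least $ds-(m-2)\ge2$. Deleting one edge of $\Gamma$ lowers this dimension by at most $d$. So for some subgraph $\Gamma_1$ it lies between $2$ and $d+1$.

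Fix $p\in Z$. By constancy of rank, $\lambda$ extends smoothly along $Z$ as a relation for $\Gamma_1$. Differentiate $\sum_B\lambda_Ba_B=0$ along $Z$, and evaluate on a balanced flow $w$ of $\Gamma_1$. This shows that the vector
\[
\nu(w)=\Big(\sum_{B\ni v}\lambda_Bw_{Bv}\Big)_{v\in\V}
\]
is normal to $Z$. The normal space is a line, so $\nu(w)=0$ for some balanced $w\ne0$.

Let $\Gamma_2$ be a connected component of the support of $w$, with $k$ edges, $n'$ vertices of $\G$ and $m'$ bodies. Each body has degree at least two. Each vertex has degree at least three, because at a vertex of degree two $\nu(w)_v=(\lambda_B-\lambda_{B'})w_{Bv}\ne0$. So $m'\le k/2$ and $n'\le k/3$. The constants and $\lambda$ are independent relations on $\Gamma_2$. Its balanced flows therefore have dimension at least
\[
d(k-n'-m'+1)-(m'-2)\ \ge\ d+2+\frac{(d-3)k}{6}\ \ge\ d+2 .
\]
They are also balanced flows of $\Gamma_1$, which is a contradiction.

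Hence $N$ has codimension at least two. Being semialgebraic, so does its slice over almost every leader placement. If $n_l=d+1$, all affinely independent placements are affinely equivalent, and $N$ is affinely invariant. \hfill$\square$

\section{The proof of Theorem~\ref{th:loop}}\label{app:loop}

Apply Theorems~\ref{th:target} and~\ref{th:codim} to each of the finitely many 4-rooted spanning subgraphs. This fixes the exceptional weights and leader placements. We study \eqref{eq:error}, whose state lies in $\R^{9n_f}$.

Until a collision, $\|\delta\|$ is nonincreasing. Since $\bar\Omega$ is positive definite, the second equation of \eqref{eq:error} is a stable linear system with input $\delta$. So the state is bounded, uniformly for bounded initial states, and a solution can end only in a collision.

\medskip\noindent\emph{Collisions.}
We use a volume argument of Aizenman \cite{Ai}. Since $\operatorname{tr}\pi_{ij}=2$, the divergence of \eqref{eq:error} is a bounded function of time alone. Let $K$ be the set of initial states in a fixed ball whose first collision occurs in $[t_0,t_1]$, where $t_0>0$. Let $M$ bound the relative speeds up to time $t_1$.

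For $\varepsilon<Mt_0$, each solution from $K$ spends time at least $\varepsilon/M$ with two UAVs within distance $\varepsilon$. At any time, the states of this kind in a bounded region have volume $O(\varepsilon^3)$. Liouville's formula and Fubini's theorem give $\operatorname{vol}(K)\,\varepsilon/M=O(\varepsilon^3)$. So $K$ is null, and almost every solution is collision-free for all time.

\medskip\noindent\emph{Singular configurations and zero speed.}
Consider the pairs of a time and a state at which some $\dot p_i$ vanishes, or at which $p$ is unlocalizable on some 4-rooted spanning subgraph. The affine map $z\mapsto A(t)^{-1}(z-b(t))$ returns the leaders to $r_l$. By Theorem~\ref{th:codim}, these pairs lie in finitely many smooth manifolds of dimension at most $9n_f-1$. Between switches, the map sending a point of a collision-free solution to its initial state is smooth. So the initial states that reach these manifolds form a null set. This proves (i), and shows that almost every solution is localizable at all times on every 4-rooted spanning subgraph.

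\medskip\noindent\emph{Convergence.}
Fix such a solution. The first equation of \eqref{eq:error} shows that $\delta^TL\delta$ is integrable. Since $L$ is bounded and positive semidefinite, $\dot\delta$ is square integrable. Put $\zeta=\tilde p+\delta$. Then
\[
\dot\zeta=\dot{\tilde p}+\dot\delta,\qquad \ddot{\tilde p}=-k_p\bar\Omega\zeta-k_v\bar\Omega\dot{\tilde p}.
\]
This is a stable linear system with input $\dot\delta$, so $\zeta$ is square integrable.

We now pass from the actual bearings to the desired ones, in the spirit of \cite{TL}. Extend $\delta$ and $\zeta$ by zero on the leaders, and let a subscript $ij$ denote the difference along an edge. Since $p^*_{ij}=p_{ij}+\delta_{ij}-\zeta_{ij}$,
\[
\delta_{ij}\times p^*_{ij}=\delta_{ij}\times p_{ij}-\delta_{ij}\times\zeta_{ij}.
\]
The vectors $p_{ij}$ and $\delta_{ij}$ are bounded. The matrices $A(t)$ stay in a compact set of invertible matrices. By Theorem~\ref{th:target}(ii), there are constants $c_1,c_2>0$ with
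\[
c_1\|\delta\|^2\le\sum_{ij\in\E(t)}\|\delta_{ij}\times p^*_{ij}\|^2\le c_2\big(\delta^TL\delta+\|\zeta\|^2\big).
\]
So $\|\delta\|^2$ is integrable and nonincreasing. Hence $\delta\to0$, and then $\tilde p\to0$.

It follows that $\lambda_{\min}(L(t))$ has a positive lower bound for large $t$. It also has one on every bounded interval, by continuity for each of the finitely many subgraphs. This proves (ii). By \eqref{eq:error}, $\delta$ then decays exponentially, and so do $\tilde p$ and $\dot{\tilde p}$. This proves (iii). \hfill$\square$

\end{document}
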